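# MEMORY OF MINIMAX FILTERS FOR LINEAR SYSTEMS WITH MIXED UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Minimax mean-square filtering is studied for time-varying, possibly singular linear systems of order $p$ with two mutually orthogonal uncertain inputs. Each input is either white or arbitrarily correlated in time, and is constrained only through its instantaneous second moments. It is proved that the minimax risk is attained within the factor $1+\varepsilon$ by a linear recursive filter of order $O(p\,\varepsilon^{-1/2}\ln(1/\varepsilon))$, whatever the horizon and the coefficients. The filter is obtained by convex programming. For an energy-bounded disturbance combined with a noise of unknown correlation, a linear recursive filter may need order $cp\,\varepsilon^{-1/2}$ ($p\ge6$, small $\varepsilon$, long horizon). Hence the exponent $1/2$ is exact for this class of models.

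**Keywords:** minimax techniques, uncertain linear systems, recursive filters, time-varying systems, singular systems, convex programming, order reduction.

## 1. INTRODUCTION

This paper asks how much memory a minimax filter needs when a linear system is driven by both random noise and an uncertain deterministic disturbance. Pankov and Siemenikhin (2005) reduced linear minimax estimation under such *mixed uncertainty* to the search for a least favorable moment matrix. For white noises with uncertain covariances this gives a Kalman filter, as in (Verdú and Poor, 1984), or a limit of Kalman filters, which they observe to be recursive. Once a deterministic disturbance is present, the least favorable matrix may correlate all time instants. The resulting filter then uses the whole observation record.

The stationary form of this difficulty is known from mixed $H_2/H_\infty$ control, where optimal solutions can have infinite order (Megretski, 1994). The usual remedies are of two kinds:

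a) the criterion is replaced by an upper bound, which keeps the order of the system but loses optimality (Bernstein and Haddad, 1989; Khargonekar *et al.*, 1996);

b) the optimum for a given time-invariant system is approached by rational functions of growing degree (Scherer, 1995; Hindi *et al.*, 1998; Malik *et al.*, 2024).

Neither tells whether a prescribed relative accuracy can be reached with a memory that is independent of the horizon and of the time scales of the system.

The main result is that this is possible for the two-input models of Section 2, without any regularity or stability condition. The worst-case order is $p/\sqrt\varepsilon$, up to one logarithm of $1/\varepsilon$. The dependence on a finite horizon $N\ge1/\varepsilon$ is found with the same precision.

The upper bound is proved in two steps:

1) attainable performance is described by dissipation inequalities in the sense of Willems (1972), with storage functions that depend on a scalar parameter in a special way;

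2) these functions are discretized by a linear operator that *preserves inequalities*, so that no error accumulates in time.

The first step uses a several-vector version of a theorem of Ameur (2003) on pairs of Hilbert norms. The operator of the second step is the principal new tool.

## 2. STATISTICALLY INDETERMINATE DYNAMIC MODEL

Below, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_1$ is the sum of singular values. Further, $\langle A,B\rangle=\mathrm{tr}(A^\top B)$ and $A[v]=v^\top Av$. Symmetric matrices are ordered as quadratic forms. The letters $c,C$ denote positive absolute constants.

Consider the system

$$\mathrm{col}[\theta_t,y_t,x_t]=A_t\theta_{t-1}+B^0_t\xi^0_t+B^1_t\xi^1_t,\qquad \theta_0=0,\quad t=1,\dots,N. \tag{1}$$

Here $\theta_t\in\mathbb R^p$ is the state, $y_t$ is observed, and $x_t$ is to be estimated. The matrices and all dimensions other than $p$ are arbitrary. An uncertain initial state is modelled by one extra step.

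The inputs $\xi^i=\mathrm{col}[\xi^i_1,\dots,\xi^i_N]$, $i=0,1$, satisfy

$$\mathsf E\{\xi^0\xi^{1\top}\}=O,\qquad \big(\mathsf E\{\xi^i_t\xi^{i\top}_t\}\big)_{t=1}^N\in\mathcal S^i, \tag{2}$$

where $\mathcal S^i$ is a nonempty convex compact set of $N$-tuples of positive semidefinite matrices. Each input has one of two prescribed types:

a) a *white* input also satisfies $\mathsf E\{\xi^i_t\xi^{i\top}_s\}=O$ for $t\ne s$;

b) a *coloured* input is subject to no further restriction. In particular, it may be nonrandom.

Let $\mathcal P$ be the set of all joint distributions with these properties.

## 3. MINIMAX FILTERING PROBLEM

A *linear filter* is an estimate $\hat x=Fy$ with a block lower triangular matrix $F$. Its error has the form $x-Fy=E^0\xi^0+E^1\xi^1$. Put

$$J(F)=\sup_{\mathcal P}\mathsf E\{\|x-Fy\|^2\},\qquad \hat J=\inf_F J(F).$$

*Definition 1.* A linear filter is *$\varepsilon$-minimax* if $J(F)\le(1+\varepsilon)\hat J$. It is *recursive of order $r$* if $(z_t,\hat x_t)$ is a linear, possibly time-varying function of $(z_{t-1},y_t)$, where $z_t\in\mathbb R^r$ and $z_0=0$.

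Let $r(p,N,\varepsilon)$ be the least $r$ such that every model (1), (2) has an $\varepsilon$-minimax recursive filter of order $r$.

**Theorem 1.** 1) For all $p,N\ge1$ and $0<\varepsilon\le1/2$,

$$r(p,N,\varepsilon)\le Cp\,\ln(1/\varepsilon)\,\min\{\varepsilon^{-1/2},\ \ln(N/\varepsilon)\}. \tag{3}$$

2) For $p\ge6$, $0<\varepsilon\le1/25$, and $N$ exceeding an absolute constant,

$$r(p,N,\varepsilon)\ge cp\,\min\{\varepsilon^{-1/2},\ \ln N\}. \tag{4}$$

The lower bound holds already for two coloured inputs with $\mathsf E\{\|\xi^i\|^2\}\le1$.

For $N\ge1/\varepsilon$ the two bounds differ by a factor $O(\ln(1/\varepsilon))$. This gap is not closed here. Nor is it decided whether (4) persists when one input is white and the other is coloured.

The upper bound will follow from a statement that does not involve the sets $\mathcal S^i$.

*Definition 2.* Let $D=(D^0,D^1)$, where $D^i=\mathrm{diag}[D^i_1,\dots,D^i_N]>O$. A linear filter *meets* $D$ if $E^{i\top}E^i\le D^i$ for each coloured input, and $(E^{i\top}E^i)_{tt}\le D^i_t$ for each white input and all $t$.

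Put $h_i(D^i)=\max_{S\in\mathcal S^i}\sum_t\langle S_t,D^i_t\rangle$ and $h(D)=h_0(D^0)+h_1(D^1)$.

**Lemma 1.** One has $J(F)=\inf\{h(D)\colon F\text{ meets }D\}$. Moreover, no nonlinear non-anticipative Borel filter has a worst-case risk over $\mathcal P$ below $\hat J$.

*Proof.* The risk of $F$ equals $\sum_i\langle K^i,E^{i\top}E^i\rangle$, where $K^i=\mathsf E\{\xi^i\xi^{i\top}\}$. The matrix $K^i$ runs over the positive semidefinite matrices with $(K^i_{tt})\in\mathcal S^i$, block diagonal in the white case. Every such pair is realized by independent centered Gaussian inputs.

For a white input the required formula is immediate. For a coloured one, Lagrange duality under the Slater condition gives

$$\inf_{D^i\ge E^{i\top}E^i}h_i(D^i)=\max_{K\ge O}\Big\{\langle K,E^{i\top}E^i\rangle+\inf_{D^i}\big(h_i(D^i)-\langle K,D^i\rangle\big)\Big\},$$

where $D^i$ is symmetric and block diagonal. The inner infimum is $0$ if $(K_{tt})\in\mathcal S^i$ and $-\infty$ otherwise. Adding a small multiple of $I$ makes $D^i$ positive definite.

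By the minimax theorem (Sion, 1958), $\hat J$ is the supremum over $(K^0,K^1)$ of the least linear risk. For Gaussian inputs the optimal filter is linear, which proves the last assertion. ∎

**Theorem 2.** Let $0<\varepsilon\le1/2$. If some linear filter meets $D$, then $(1+\varepsilon)D$ is met by a recursive filter whose order does not exceed the right-hand side of (3).

Theorem 2 is proved in Sections 4 and 5, and the bound (4) in Section 6.

*Proof of (3).* If $\hat J>0$, take $F$ meeting some $D$ with $h(D)\le(1+\varepsilon/3)\hat J$, and apply Theorem 2 with $\varepsilon/3$.

If $\hat J=0$, take $S^i$ in the relative interior of $\mathcal S^i$. The Kalman filter for white inputs with these covariances has order $p$ and zero error. Every admissible $\xi^i_t$ lies in the image of $S^i_t$ almost surely, so this filter has $J=0$. ∎

## 4. STORAGE FUNCTIONS AND RECURSIVE FILTERS

A *pencil* is a symmetric matrix function $M(\alpha)=(1-\alpha)M(0)+\alpha M(1)$ that is positive definite for $0<\alpha<1$.

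Let $\mathfrak S$ be the class of functions $U^\top M(\alpha)^{-1}U$, where $U$ is constant and the pencil $M$ is positive definite on the closed interval $[0,1]$. The least possible size of $M$ is the *degree* of the function. By simultaneous diagonalization of $M(0)$ and $M(1)$, the class $\mathfrak S$ consists of the finite sums

$$\sum_{j=1}^r W_j/\ell_j(\alpha),\qquad W_j\ge O, \tag{5}$$

with scalar affine functions $\ell_j>0$ on $[0,1]$. A $p\times p$ sum (5) has degree at most $rp$: take $U=\mathrm{col}[W_j^{1/2}]$ and $M=\mathrm{diag}[\ell_jI]$.

When $P$ and $Q$ are single columns, the next lemma is essentially the finite-dimensional case of Ameur's theorem.

**Lemma 2.** Let $M,\widetilde M$ be pencils, and let $Q^\top\widetilde M(\alpha)^{-1}Q\le P^\top M(\alpha)^{-1}P$ on $(0,1)$. Then there is a constant matrix $G$ such that

$$GP=Q,\qquad G^\top\widetilde M(\alpha)^{-1}G\le M(\alpha)^{-1}\quad\text{on }(0,1). \tag{6}$$

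*Proof.* For a fixed $\alpha$, the map $Pv\mapsto Qv$ is a well-defined contraction between the norms given by $M(\alpha)^{-1}$ and $\widetilde M(\alpha)^{-1}$. Composing it with the orthogonal projection, in the first norm, onto the image of $P$ gives a solution $G_\alpha$ of (6) at this $\alpha$.

The inequality in (6) is equivalent to $GM(\alpha)G^\top\le\widetilde M(\alpha)$, which is affine in $\alpha$. So it suffices to show that $(\widetilde M(0),\widetilde M(1))$ belongs to

$$\mathcal C=\{(Z_0,Z_1)\colon\ \exists\,G,\ \ GP=Q,\ \ GM(i)G^\top\le Z_i,\ i=0,1\}.$$

This set is nonempty and convex. It is closed because $M(0)+M(1)>O$.

Suppose the pair lies outside $\mathcal C$. Strict separation gives $W_0,W_1\ge O$ with

$$\inf_{GP=Q}\sum_i\langle W_i,GM(i)G^\top\rangle>\sum_i\langle W_i,\widetilde M(i)\rangle. \tag{7}$$

Adding a small multiple of $I$, one may assume that $W_0,W_1>O$. Then there are a basis $\{u_j\}$ and numbers $\alpha_j\in(0,1)$ such that

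$$W_0=\sum_j(1-\alpha_j)u_ju_j^\top,\qquad W_1=\sum_j\alpha_ju_ju_j^\top.$$

Define $G$ by $u_j^\top G=u_j^\top G_{\alpha_j}$. Then $GP=Q$ and

$$\sum_i\langle W_i,GM(i)G^\top\rangle=\sum_j\big(G_{\alpha_j}M(\alpha_j)G_{\alpha_j}^\top\big)[u_j]\le\sum_j\widetilde M(\alpha_j)[u_j]=\sum_i\langle W_i,\widetilde M(i)\rangle,$$

contrary to (7). ∎

*Definition 3.* A *certificate* for $D$ consists of constant matrices $d_t$ and functions $\Sigma_t,\Pi_t\in\mathfrak S$ satisfying the three conditions below for $t=1,\dots,N$. In them, $(\theta_t,y_t,x_t)$ is expressed through $(\theta_{t-1},\xi^0_t,\xi^1_t)$ by (1).

a) For $0<\alpha<1$, all $\theta_{t-1}$, and all values of the coloured inputs, the white ones being zero,

$$\Sigma_t(\alpha)[\theta_t,y_t]+\|x_t-d_ty_t\|^2\le\Pi_{t-1}(\alpha)[\theta_{t-1}]+\frac{D^0_t[\xi^0_t]}{1-\alpha}+\frac{D^1_t[\xi^1_t]}{\alpha}. \tag{8}$$

b) For all $\alpha$ and $\theta$,

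$$\Pi_t(\alpha)[\theta]\le\Sigma_t(\alpha)[\theta,0]. \tag{9}$$

c) If the input $i$ is white, $\theta_{t-1}=0$, and $\xi_t^{1-i}=0$, then

$$\Sigma_t(i)[\theta_t,y_t]+\|x_t-d_ty_t\|^2\le D^i_t[\xi^i_t]. \tag{10}$$

**Theorem 3.** 1) If a linear filter meets $D$, then for every $\gamma>1$ there is a certificate for $\gamma D$ with equality in (9).

2) If $D$ has a certificate in which $\Pi_0,\dots,\Pi_N$ have degree at most $r$, then a recursive filter of order $r$ meets $D$.

*Proof.* 1) Rescale the inputs so that $\gamma D^i=I$. Then $\|E^i\|<1$ for each coloured input.

Start the system at time $t$ from the state $\theta$, with the white inputs equal to zero. Feed the filter $F$ with zeros before $t$, with a vector $y$ at time $t$, and with the resulting observations afterwards. The errors at times $s>t$ form the vector

$$T_t\,\mathrm{col}[\theta,y]+E^0_{>t}\xi^0_{>t}+E^1_{>t}\xi^1_{>t}$$

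for some matrix $T_t$. For a coloured input, $E^i_{>t}$ is the part of $E^i$ with row and column times exceeding $t$. For a white input put $E^i_{>t}=O$.

Let $\Sigma_t(\alpha)[\theta,y]$ be the supremum, over the future inputs, of the squared norm of this vector minus $\|\xi^0_{>t}\|^2/(1-\alpha)+\|\xi^1_{>t}\|^2/\alpha$. Completing the square gives

$$\Sigma_t(\alpha)=T_t^\top\big(I-(1-\alpha)E^0_{>t}E^{0\top}_{>t}-\alpha E^1_{>t}E^{1\top}_{>t}\big)^{-1}T_t. \tag{11}$$

Thus $\Sigma_t\in\mathfrak S$, with $\Sigma_N=O$. Put $\Pi_t[\theta]=\Sigma_t[\theta,0]$ and $d_t=F_{tt}$.

In the supremum that defines $\Pi_{t-1}$, fix the inputs at time $t$ and maximize over the later ones. This yields (8). If the input $i$ is white, then $\Sigma_t(i)=T_t^\top T_t$. The left side of (10) is then $(E^{i\top}E^i)_{tt}[\xi^i_t]$, so (10) holds.

2) Write

$$\Pi_t[\theta]=M_t^{-1}[U_t\theta],\qquad \Sigma_t[\theta,y]=\widetilde M_t^{-1}[V_t\theta+V'_ty],$$

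where the pencil $M_t$ has size at most $r$. Let $\xi_t$ collect the coloured inputs. Their terms in (8) have the form $\Gamma_t^{-1}[\xi_t]$, where $\Gamma_t$ is the pencil with the diagonal blocks $(1-\alpha)(D^0_t)^{-1}$ and $\alpha(D^1_t)^{-1}$, those of white inputs being omitted.

Apply Lemma 2 to (8), with the pencils $\mathrm{diag}[M_{t-1},\Gamma_t]$ and $\mathrm{diag}[\widetilde M_t,I]$. Apply it also to (9), with the pencils $\widetilde M_t$ and $M_t$. This gives constant matrices $G_t$ and $R_t$, contractive in the sense of (6), such that

$$G_t(U_{t-1}\theta_{t-1},\xi_t)=(V_t\theta_t+V'_ty_t,\ x_t-d_ty_t),\qquad R_tV_t=U_t. \tag{12}$$

Write $G_t(z,0)=(G'_tz,G''_tz)$ and define the filter

$$z_t=R_t(G'_tz_{t-1}-V'_ty_t),\qquad \hat x_t=G''_tz_{t-1}+d_ty_t,\qquad z_0=0. \tag{13}$$

Put

$$e_t=x_t-\hat x_t,\qquad \eta_t=U_t\theta_t-z_t,\qquad \zeta_t=V_t\theta_t+V'_ty_t-G'_tz_{t-1}.$$

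Then $\eta_t=R_t\zeta_t$ for all inputs. If the white inputs vanish at time $t$, then (12) gives $G_t(\eta_{t-1},\xi_t)=(\zeta_t,e_t)$. Hence

$$M_t(\alpha)^{-1}[\eta_t]+\|e_t\|^2\le M_{t-1}(\alpha)^{-1}[\eta_{t-1}]+\Gamma_t(\alpha)^{-1}[\xi_t]. \tag{14}$$

Let only a coloured input $i$ act. Summing (14) over $t$ and letting $\alpha\to i$ gives $\|e\|^2\le D^i[\xi^i]$.

Now let only one value $\xi^i_t$ of a white input be nonzero. Then $z_{t-1}=0$, so

$$e_t=x_t-d_ty_t,\qquad M_t^{-1}[\eta_t]\le\widetilde M_t^{-1}[\zeta_t]=\Sigma_t[\theta_t,y_t].$$

By (14), $\sum_{s>t}\|e_s\|^2\le M_t(\alpha)^{-1}[\eta_t]$. Letting $\alpha\to i$ and using (10) gives $\|e\|^2\le D^i_t[\xi^i_t]$. ∎

## 5. REDUCTION OF THE ORDER

It remains to lower the degree of a certificate. For $0<\delta\le1/4$ put $\chi(\alpha)=\delta+(1-2\delta)\alpha$. Let $\mathcal L$ be the set of affine functions that are positive on $(0,1)$. For $\ell\in\mathcal L$,

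$$\ell(\chi(\alpha))=(1-2\delta)\ell(\alpha)+2\delta\,\ell(1/2)\ge(1-2\delta)\ell(\alpha). \tag{15}$$

**Lemma 3** (order-preserving quadrature). Let $0<\varepsilon\le1/2$. There are $r\le C\varepsilon^{-1/2}\ln(1/\varepsilon)$ affine functions $\ell_j$, positive on $[0,1]$, and a linear operator $\mathcal Q$ on continuous functions on $(0,1)$ such that:

1) $f\ge0$ implies $\mathcal Qf\ge0$;

2) for $\ell\in\mathcal L$, the function $\mathcal Q(1/\ell)$ is a nonnegative combination of $1/\ell_1,\dots,1/\ell_r$;

3) $\mathcal Q1\ge1$, and $\mathcal Q(1/\ell)\le(1+\varepsilon)/\ell$ for $\ell\in\mathcal L$.

*Proof.* **Change of variable.** Take the Jacobi elliptic functions with complementary modulus $k'=\delta/(1-\delta)$, modulus $k=\sqrt{1-k'^2}$, and complete integrals $\mathsf K,\mathsf K'$. The following facts are classical (Olver *et al.*, 2010, Chapters 19 and 22).

The function $\mathrm{dn}$ is even and $2\mathsf K$-periodic, and decreases from $1$ to $k'$ on $[0,\mathsf K]$. One has $\mathrm{dn}^2=1-k^2\mathrm{sn}^2$, $|\mathrm{sn}\,u|\le|u|$, $\mathsf K'\ge\pi/2$, and $\pi/2\le\mathsf K\le\pi/2+\ln(1/k')$. Finally,

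$$g_u(v):=\frac{\mathrm{dn}(v-u)+\mathrm{dn}(v+u)}2=\frac{\mathrm{dn}\,u\ \mathrm{dn}\,v}{1-k^2\mathrm{sn}^2u\ \mathrm{sn}^2v}, \tag{16}$$

$$\mathrm{dn}\,v=\sum_{n\in\mathbb Z}a_ne^{\mathrm i\pi nv/\mathsf K},\qquad a_n=\frac{\pi}{2\mathsf K\cosh n\tau},\qquad \tau=\frac{\pi\mathsf K'}{\mathsf K}. \tag{17}$$

The function $\alpha(v)=k'/(k'+\mathrm{dn}^2v)$ maps $[0,\mathsf K]$ bijectively onto $[\delta,1-\delta]$. To a continuous $f$ on $[\delta,1-\delta]$ assign

$$g(v)=\alpha(v)\,\mathrm{dn}\,v\ f(\alpha(v)). \tag{18}$$

This is a linear bijection onto the even continuous $2\mathsf K$-periodic functions. It preserves order in both directions.

Up to positive factors, the elements of $\mathcal L$ are exactly the functions

$$\lambda_u(\alpha)=\alpha(1-\mathrm{sn}^2u)+(1-\alpha)k'\mathrm{sn}^2u.$$

Since $\lambda_u(\alpha(v))=\alpha(v)(1-k^2\mathrm{sn}^2u\,\mathrm{sn}^2v)$, the map (18) sends $1/\lambda_u$ to $g_u/\mathrm{dn}\,u$.

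**Smoothing.** Means, convolutions and Fourier coefficients are taken with respect to the normalized Lebesgue measure on $[-\mathsf K,\mathsf K]$. Put $\nu=\lceil\mathsf K/\sqrt\delta\,\rceil$. Let $\kappa_0$ be the Jackson-type kernel of mean one proportional to

$$(\sin\nu\omega/\sin\omega)^6,\qquad \omega=\pi u/(2\mathsf K).$$

It is an even nonnegative trigonometric polynomial of degree at most $3\nu$. The ratio $|\sin\nu\omega/\sin\omega|$ is at most $\min\{\nu,\pi/(2|\omega|)\}$, and is at least $2\nu/\pi$ for $|\omega|\le\pi/(2\nu)$. Consequently the second and fourth moments of $u$ under $\kappa_0$ are at most $C\delta$ and $C\delta^2$.

Considering $|u|\le1/2$ and $|u|>1/2$ separately gives $1/\mathrm{dn}\,u\le1+u^2+16u^4/\delta$. Therefore the kernel $\kappa=(1-\delta^2)\kappa_0+\delta^2$ has mean one and satisfies

$$\kappa\ge\delta^2,\qquad \beta:=\operatorname{mean}(\kappa/\mathrm{dn})\le1+C\delta. \tag{19}$$

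Since $\kappa$ is even, $(\kappa*\mathrm{dn})(v)$ is the mean over $u$ of $\kappa(u)g_u(v)$. By (16), $g_u(v)/\mathrm{dn}\,v$ lies between $\mathrm{dn}\,u$ and $1/\mathrm{dn}\,u$. Jensen's inequality gives $\operatorname{mean}(\kappa\,\mathrm{dn})\ge1/\beta$. Hence $\beta^{-1}\mathrm{dn}\le\kappa*\mathrm{dn}\le\beta\,\mathrm{dn}$, and by translation

$$\beta^{-1}g_u\le\kappa*g_u\le\beta g_u. \tag{20}$$

**Sampling.** Put

$$r=6\nu+\big\lceil\tau^{-1}\ln\big(8(6\nu+1)/\delta^3\big)\big\rceil,\qquad u_j=2\mathsf Kj/r.$$

The bounds on $\mathsf K$ and $\mathsf K'$ give $r\le C\delta^{-1/2}\ln(1/\delta)$. For even $g$ define

$$w_g(v)=\sum_{|n|\le3\nu}\frac{\hat\kappa_n\hat g_n}{a_n}e^{\mathrm i\pi nv/\mathsf K},\qquad (\mathcal Tg)(v)=\frac1r\sum_{j=1}^rw_g(u_j)\,\mathrm{dn}(v-u_j).$$

The function $w_g$ is even and the grid is symmetric modulo $2\mathsf K$. So $\mathcal Tg=r^{-1}\sum_jw_g(u_j)g_{u_j}$. For $g=g_u$, formula (17) yields

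$$w_g(v)=\tfrac12\big(\kappa(v-u)+\kappa(v+u)\big)\ge0.$$

Thus $\mathcal Tg_u$ is a nonnegative combination of $g_{u_1},\dots,g_{u_r}$.

For a general $g\ge0$ the weights $w_g(u_j)$ may be negative. Nevertheless $\mathcal Tg\ge0$. Indeed, summation over the grid gives

$$(\mathcal Tg)(v)=\sum_{|n|\le3\nu}\ \sum_{l\in\mathbb Z}\hat\kappa_n\hat g_n\frac{a_{n+lr}}{a_n}e^{\mathrm i\pi(n+lr)v/\mathsf K}.$$

The terms with $l=0$ sum to $\kappa*g$. In the other terms, $|\hat\kappa_n|\le1$, $|\hat g_n|\le\hat g_0$, and $a_{n+lr}/a_n\le2e^{(6\nu-|l|r)\tau}$. Hence

$$|\mathcal Tg-\kappa*g|\le8(6\nu+1)e^{-(r-6\nu)\tau}\hat g_0\le\delta^3\hat g_0.$$

By (19), $\kappa*g\ge\delta^2\hat g_0$. Therefore

$$(1-\delta)\,\kappa*g\le\mathcal Tg\le(1+\delta)\,\kappa*g\qquad\text{for all even }g\ge0. \tag{21}$$

**Return to the variable $\alpha$.** Let $\mathcal Q_0$ correspond to $\mathcal T$ under (18). Define

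$$\mathcal Qf=\frac{\beta}{1-\delta}\,(\mathcal Q_0f)\circ\chi,\qquad \ell_j=\lambda_{u_j}\circ\chi.$$

Properties 1) and 2) have been established. From (20), (21), and (15),

$$\mathcal Q1\ge1,\qquad \mathcal Q(1/\ell)\le\frac{\beta^2(1+\delta)}{(1-\delta)(1-2\delta)}\cdot\frac1\ell.$$

Taking $\delta=c\varepsilon$ with $c$ small enough gives 3). ∎

For short horizons it is better to approximate each $\Pi_t$ separately. The next lemma is a standard rational Krylov estimate (cf. Druskin *et al.*, 2009), with geometrically spaced poles in the manner of Newman (1964).

**Lemma 4.** Let $\Pi\in\mathfrak S$ be of size $p\times p$, and let $n\ge1$ be an integer. There is $\widetilde\Pi\in\mathfrak S$ of degree at most $Cpn\ln(1/\delta)$ with

$$(1-9^{-n})\,\Pi\circ\chi\le\widetilde\Pi\le\Pi\circ\chi.$$

*Proof.* Write $\Pi=U^\top M^{-1}U$ in a basis where $M(\delta)=I$. The spectrum of $Z=M(1-\delta)$ then lies in $[\delta,1/\delta]$, and

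$$\bar M:=M(\chi(\alpha))=\alpha(sI+Z),\qquad s=(1-\alpha)/\alpha.$$

Put

$$q(z)=\prod_{|j|\le\lceil\log_2(1/\delta)\rceil}(z+2^j)^n,\qquad \psi(z)=q(-z)/q(z).$$

Then $|\psi|\le1$ on $(0,\infty)$ and $|\psi|\le3^{-n}$ on $[\delta,1/\delta]$.

Let $\mathcal V$ be spanned by the columns of $Z^lq(Z)^{-1}U$, $0\le l<\deg q$. Define

$$\widetilde\Pi(\alpha)[\theta]=\max_{w\in\mathcal V}\big(2w^\top U\theta-\bar M[w]\big).$$

This function belongs to $\mathfrak S$ and has degree at most $\dim\mathcal V\le p\deg q$. The unconstrained maximum equals $\Pi(\chi(\alpha))[\theta]=\bar M[w_*]$, where $w_*=\bar M^{-1}U\theta$. The difference of the two maxima is $\min_{w\in\mathcal V}\bar M[w-w_*]$.

The polynomial $q(z)-\psi(s)q(-z)$ vanishes at $z=-s$. Hence $w=(I-\psi(s)\psi(Z))w_*$ belongs to $\mathcal V$. For this vector, $\bar M[w-w_*]\le9^{-n}\bar M[w_*]$. ∎

*Proof of Theorem 2.* Put $\gamma=1+\varepsilon/3$, so that $\gamma^2\le1+\varepsilon$. Take a certificate $(d_t,\Sigma_t,\Pi_t)$ for $\gamma D$ from Theorem 3. It suffices to turn it into a certificate for $\gamma^2D$ of the required degree.

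*The bound free of $N$.* Take $\mathcal Q$ from Lemma 3 with $\varepsilon/3$ in place of $\varepsilon$, and apply it entrywise. For fixed vectors, (8) and (9) are scalar inequalities between functions of $\alpha$, so $\mathcal Q$ preserves them. Moreover,

$$\mathcal Q1\ge1,\qquad \mathcal Q\frac1{1-\alpha}\le\frac\gamma{1-\alpha},\qquad \mathcal Q\frac1\alpha\le\frac\gamma\alpha.$$

Thus $(d_t,\mathcal Q\Sigma_t,\mathcal Q\Pi_t)$ satisfies (8) and (9) for $\gamma^2D$. By (5), $\mathcal Q\Sigma_t\le\gamma\Sigma_t$ on $(0,1)$, and by continuity at the endpoints too. This gives (10).

All the new functions are sums (5) with the $r$ denominators of Lemma 3. Hence $\mathcal Q\Pi_t$ has degree at most $Cp\,\varepsilon^{-1/2}\ln(1/\varepsilon)$.

*The bound depending on $N$.* Take $\widetilde\Pi_t$ from Lemma 4 and put $\mu_t=(1-9^{-n})^{t-N}\ge1$. Then $\mu_t\,\Pi_{t-1}\circ\chi\le\mu_{t-1}\widetilde\Pi_{t-1}$.

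Evaluate (8) at $\chi(\alpha)$, multiply it by $\mu_t$, and use (15). Inequality (15) also gives $\Sigma_t\circ\chi\le\Sigma_t/(1-2\delta)$, which takes care of (10). It follows that $(d_t,\ \mu_t\Sigma_t\circ\chi,\ \mu_t\widetilde\Pi_t)$ is a certificate for $\gamma\mu_0(1-2\delta)^{-1}D$.

With $\delta=c\varepsilon$ and $n=\lceil C\ln(N/\varepsilon)\rceil$ one has $\mu_0/(1-2\delta)\le\gamma$. The degree of $\widetilde\Pi_t$ is then at most $Cp\ln(1/\varepsilon)\ln(N/\varepsilon)$. ∎

The denominators in Lemma 3 depend on $\varepsilon$ only. So the filter can be designed without knowing a minimax filter in advance.

*Algorithm 1.* 1) Take $\ell_1,\dots,\ell_r$ from Lemma 3 for $\varepsilon/3$. Put $\Sigma_t=\sum_jW_{tj}/\ell_j$ and $\Pi_t[\theta]=\Sigma_t[\theta,0]$, $t=0,\dots,N$.

2) Minimize $h(D)$ over $D^i_t>O$, $W_{tj}\ge O$, and $d_t$, subject to (8) and (10).

3) For each $t$ find $G_t$ and $R_t$ from (12) and the convex inequalities $GM(i)G^\top\le\widetilde M(i)$, $i=0,1$, of Lemma 2.

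4) Form the filter (13).

The program in step 2 is convex. The number of its variables is linear in $N$, and its constraints couple only adjacent instants. By the proofs above, its infimum lies in $[\hat J,(1+\varepsilon)\hat J]$. Each feasible point yields a filter of order $rp$ with risk at most $h(D)$.

## 6. LOWER BOUND ON THE ORDER

The example rests on two known phenomena. A long triangular matrix can have a small symmetric part and a large skew part (Kwapień and Pełczyński, 1970). For a system of low order this is prevented by bounds of the gain in terms of Hankel singular values (cf. Glover, 1984). A suitable time-varying bound is proved below.

*Proof of (4).* It suffices to treat even $N$, since an idle step can be appended. Put

$$b=\max\{5\sqrt\varepsilon,\ 32/\ln N\}\le1,\qquad l=\lfloor p/6\rfloor.$$

Define the orthonormal vectors $u,v\in\mathbb R^N$ and the skew matrix $Y$ by

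$$u_t=\sqrt{2/N}\cos\frac{\pi t}2,\qquad v_t=\sqrt{2/N}\sin\frac{\pi t}2,\qquad Y=vu^\top-uv^\top.$$

Then $Y_{ts}=(2/N)\sin(\pi(t-s)/2)$, $\|Y\|=1$, and $\langle Y,Y\rangle=\|Y\|_1=2$.

**The system.** Put $\mathcal W_0=\mathbb R^N$. For $t\ge1$ let $\mathcal W_t$ consist of the vectors that vanish at times $1,\dots,t$ and are orthogonal to $u$ and $v$. For $\eta^i\in\mathbb R^N$, let $\xi^i_t$ be the coordinates of its component in $\mathcal W_{t-1}\ominus\mathcal W_t$ in an orthonormal basis. The map $\xi^i\mapsto\eta^i$ is orthogonal. Dummy inputs may be added to make the dimension of $\xi^i_t$ equal to three for all $t$. Set

$$y=\eta^0+\eta^1,\qquad x=bYy-\eta^0+\eta^1. \tag{22}$$

This is a system (1) with six states. To see this, note first that the components of $\eta^i$ with indices above $t$ vanish up to time $t$. The sum of the remaining components is orthogonal to $\mathcal W_t$, so after time $t$ it coincides with a combination of $u$ and $v$. The two coefficients of this combination, and the value $\eta^i_t$, can be computed linearly from the previous two coefficients and $\xi^i_t$. This takes four states for the two inputs. Two more states store $u^\top y$ and $v^\top y$, which depend only on $\xi^0_1$ and $\xi^1_1$.

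Take $l$ parallel copies of (22), with both inputs coloured and $\mathsf E\{\|\xi^i\|^2\}\le1$. Put $\mathbf Y=Y\otimes I_l$. For every linear filter,

$$J(F)=\|I+X\|^2+\|I-X\|^2,\qquad X=F-b\mathbf Y. \tag{23}$$

**A filter of high order.** The first claim is

$$\hat J\le2+b^2. \tag{24}$$

It is enough to consider $l=1$. Put $L=2\pi/b$ and $\varrho=\tanh L$. Then $N\ge e^{5L}$ and $1-\varrho\ge e^{-2L}$. Let $F_{ts}=f_{t-s}$ for $t>s$ and $F_{ts}=0$ otherwise, where

$$f(z)=\sum_{j\ge1}f_jz^j=\frac b{2L}\arctan(\varrho z).$$

Then $\|F\|\le\sum_j|f_j|=b/2$ and $f(\pm\mathrm i)=\pm\mathrm ib/2$. Since $|\mathrm{Re}\arctan z|\le\pi/4$ in the unit disc,

$$\|X+X^\top\|=\|F+F^\top\|\le\frac{\pi b}{4L}=\frac{b^2}8.$$

The unit vector $w=(u+\mathrm iv)/\sqrt2$ has entries $\mathrm i^t/\sqrt N$, and $Yw=-\mathrm iw$. The vector $Fw$ differs from $f(-\mathrm i)w=(b/2)Yw$ only because the coefficient $f_j$ is missing in at most $j$ rows. Therefore

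$$\big\|\big(F-\tfrac b2Y\big)w\big\|\le\sum_j|f_j|\sqrt{j/N}\le\frac{b}{2L(1-\varrho)\sqrt N}\le\frac b{100}.$$

The same bound holds for the transposed matrix, and for $\bar w$ in place of $w$.

Let $P$ be the orthogonal projection onto the span of $u$ and $v$, and let $P'=I-P$. Then

$$X=\big(P'FP'-\tfrac b2Y\big)+\big(F-\tfrac b2Y\big)P+P\big(F-\tfrac b2Y\big)P'.$$

The first term is an orthogonal direct sum of two matrices of norm at most $b/2$. Each of the other two terms has norm at most $\sqrt2\,b/100$. Hence $\|X\|\le0.53\,b$, and

$$J(F)\le2+2\|X+X^\top\|+2\|X\|^2\le2+b^2.$$

**Filters of low order.** Let $F$ be an $\varepsilon$-minimax recursive filter of order $r$ for the $l$ copies. Put $\Delta=J(F)-2$. By (24),

$$\Delta\le b^2+3\varepsilon\le9b^2/8.$$

The parallelogram identity in (23) gives $\Delta\ge2\|X\|^2$, so $\|X\|\le3b/4$. Also, $(I\pm X)^\top(I\pm X)\ge I\pm(F+F^\top)$, whence

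$$\Delta\ge\lambda_{\max}(F+F^\top)-\lambda_{\min}(F+F^\top).$$

For $1\le j<N$, let $H_j$ be the block of $F$ with row times $t>j$ and column times $s\le j$. It is an off-diagonal block of $F+F^\top-\lambda I$ for every $\lambda$, so $\|H_j\|\le\Delta/2$. It factors through the filter state $z_j$, so its rank is at most $r$. Thus $\|H_j\|_1\le r\Delta/2$.

Let $Y^j$ have the entries $Y_{ts}/(t-s)$, $s\le j<t$. By Hilbert's inequality, the matrix with entries $1/(t-s)$, $s\le j<t$, has norm at most $\pi$. Multiplying its rows and columns by unimodular factors and taking the imaginary part gives $\|Y^j\|\le2\pi/N$.

Each pair $t>s$ occurs for exactly $t-s$ values of $j$, and $Y_{tt}=0$. Therefore

$$|\langle F,\mathbf Y\rangle|=\Big|\sum_{j=1}^{N-1}\langle H_j,Y^j\otimes I_l\rangle\Big|\le\pi r\Delta.$$

On the other hand, $|\langle X,\mathbf Y\rangle|\le2l\|X\|\le3lb/2$. Hence

$$2lb=\langle F-X,\mathbf Y\rangle\le\frac{9\pi}8rb^2+\frac32lb.$$

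This gives $r\ge l/(8b)$, which proves (4). ∎

## 7. BASIC PARTICULAR CASES

Throughout this section, $0<\varepsilon\le1/2$ and $r_\varepsilon=Cp\,\varepsilon^{-1/2}\ln(1/\varepsilon)$.

*Example 7.1.* (*Disturbance of bounded energy*). Let $\xi^0$ be nonrandom with $\sum_tQ_t[\xi^0_t]\le1$, where $Q_t>O$. Let $\xi^1$ be a centered white or coloured noise with covariances in $\mathcal S^1$. This is mixed uncertainty in the sense of Pankov and Siemenikhin (2005).

For a linear filter, the worst case over $\xi^0$ is the largest eigenvalue of $E^0\,\mathrm{diag}[Q_t^{-1}]\,E^{0\top}$. The same value results from a coloured input with $\mathcal S^0=\{S\colon S_t\ge O,\ \sum_t\langle Q_t,S_t\rangle\le1\}$. Theorem 1 therefore gives the following.

**Corollary 1.** In this model, the minimax risk over linear filters is attained within the factor $1+\varepsilon$ by a recursive filter of order at most $r_\varepsilon$. For a coloured noise, the lower bound (4) holds within this class of models, under the conditions of Theorem 1.

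*Example 7.2.* (*Disturbance of bounded amplitude*). Replace the energy constraint by the requirement that every coordinate of the nonrandom $\xi^0$ lie in $[-1,1]$. By a theorem of Nesterov (1998), for $Z\ge O$,

$$\max\{\langle K,Z\rangle\colon K\ge O,\ K_{jj}\le1\}\le\frac\pi2\max\{Z[\xi]\colon|\xi_j|\le1\}.$$

Theorem 1 can be applied to the coloured input whose coordinates have second moments at most one.

**Corollary 2.** In this model, a recursive filter of order at most $r_\varepsilon$ attains the minimax risk over linear filters within the factor $(1+\varepsilon)\pi/2$.

*Example 7.3.* (*Stationary filtering with two criteria*). Let the coefficients of (1) be constant, with a state matrix of spectral radius less than one. Denote by $\Psi^i$ and $\Phi^i$ the transfer functions from $\xi^i$ to $y$ and to $x$. Let each of $\|\cdot\|_{(0)}$, $\|\cdot\|_{(1)}$ be the $H_2$ norm or the $H_\infty$ norm.

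**Corollary 3.** Suppose that some $F\in H_\infty$ satisfies $\|\Phi^i-F\Psi^i\|_{(i)}<\gamma_i$, $i=0,1$. Then a stable rational filter of degree at most $r_\varepsilon$ satisfies the same bounds with $(1+\varepsilon)\gamma_i$. The degree bound does not depend on the poles of the system.

*Proof.* Treat an $H_\infty$ channel as coloured, with $D^i_t=\gamma_i^2I$. Treat an $H_2$ channel as white, with a constant $D^i_t>(E^{i\top}E^i)_{tt}$ of trace below $\gamma_i^2$.

Formula (11) now involves bounded operators on square-summable sequences and does not depend on $t$. By the spectral theorem, it is an integral of functions $1/\ell$, $\ell\in\mathcal L$, against a positive matrix measure. The weights $w_g(u_j)$ in Lemma 3 are continuous linear functionals, so $\mathcal Q$ maps this integral to a sum (5). The proofs of Theorems 2 and 3 then give a time-invariant filter (13) with the stated bounds.

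Contractivity of $G$ and $R$ gives $M^{-1}[RG'z]+\|G''z\|^2\le M^{-1}[z]$. Hence the impulse response of (13) is square summable, and its rational transfer function is stable. ∎

## REFERENCES

Ameur, Y. (2003). The Calderón problem for Hilbert couples. *Arkiv för Matematik*, **41**, 203–231. See also arXiv:1401.6090.

Bernstein, D.S. and W.M. Haddad (1989). Steady-state Kalman filtering with an $H_\infty$ error bound. *Systems and Control Letters*, **12**, 9–16.

Druskin, V., L. Knizhnerman and M. Zaslavsky (2009). Solution of large scale evolutionary problems using rational Krylov subspaces with optimized shifts. *SIAM J. Sci. Comput.*, **31**, 3760–3780.

Glover, K. (1984). All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Int. J. Control*, **39**, 1115–1193.

Hindi, H.A., B. Hassibi and S.P. Boyd (1998). Multiobjective $H_2/H_\infty$-optimal control via finite dimensional $Q$-parametrization and linear matrix inequalities. *Proc. American Control Conf.*

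Khargonekar, P.P., M.A. Rotea and E. Baeyens (1996). Mixed $H_2/H_\infty$ filtering. *Int. J. Robust and Nonlinear Control*, **6**, 313–330.

Kwapień, S. and A. Pełczyński (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.*, **34**, 43–68.

Malik, V., T. Kargin, J. Hajar and B. Hassibi (2024). Optimal infinite-horizon mixed $H_2/H_\infty$ control. arXiv:2409.20020.

Megretski, A. (1994). On the order of optimal controllers in the mixed $H_2/H_\infty$ control. *Proc. 33rd IEEE Conf. on Decision and Control.*

Nesterov, Yu. (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, **9**, 141–160.

Newman, D.J. (1964). Rational approximation to $|x|$. *Michigan Math. J.*, **11**, 11–14.

Olver, F.W.J., D.W. Lozier, R.F. Boisvert and C.W. Clark, Eds. (2010). *NIST Handbook of Mathematical Functions.* Cambridge Univ. Press.

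Pankov, A.R. and K.V. Siemenikhin (2005). Minimax parameter estimation for singular linear multivariate models with mixed uncertainty. *Proc. 16th IFAC World Congress.*

Scherer, C.W. (1995). Multiobjective $H_2/H_\infty$ control. *IEEE TAC*, **40**, 1054–1062.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.*, **8**, 171–176.

Verdú, S. and H.V. Poor (1984). Minimax linear observers and regulators for stochastic systems with uncertain second order statistics. *IEEE TAC*, **29**, 499–511.

Willems, J.C. (1972). Dissipative dynamical systems. Part I: General theory. *Arch. Rational Mech. Anal.*, **45**, 321–351.
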